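\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{{\bf Measurable controls in the noise coefficient:\\ an exact criterion for pathwise optimal control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study equations with smooth bounded coefficients, driven by a fractional Brownian motion of index $H>1/4$, in which a measurable control with values in a compact set enters the coefficient of the noise. When $H<1/2$, the Wiener integrals of smooth functions of the control are assumed to exist. We determine the closed sets of relaxed controls on which the pathwise control problem is well posed for all such coefficients. The Wong--Zakai approximations converge uniformly over the set, and optimal controls exist almost surely for all continuous costs, if and only if these Wiener integrals are sample continuous Gaussian processes on the set. For a random control, we show that the approximations converge under every coupling with the noise if and only if the law of the control satisfies a small-ball condition. Both results rest on a maximal inequality which bounds rough path norms, uniformly over a class of integrands, by the Gaussian width of the class.
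\end{abstract}

\section{Introduction}

Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) of Hurst index $H$, and consider the controlled equation
\begin{equation}\label{eq}
x^u_t=x_0+\int_0^t\sigma(s,x^u_s,u_s)\,dB_s+\int_0^tb(s,x^u_s,u_s)\,ds,\qquad t\in[0,T].
\end{equation}
In pathwise control, one fixes the trajectory of $B$ and minimizes a cost over a set $\cU$ of controls. The solution must therefore be defined for all $u\in\cU$ at once. Mazliak and Nourdin \cite{MN} proved, for drivers of H\"older index greater than $1/2$, that optimal relaxed controls exist when $\sigma$ is free of $u$. When $\sigma$ depends on $u$, they had to take $\cU$ bounded in a H\"older space. They asked whether this restriction can be weakened, and noted that a notion of solution below H\"older regularity would be needed.

Later work has gone in three main directions.
\begin{enumerate}
\item The control is kept out of the rough coefficient, as in \cite{DFG,CHT}. Diehl, Friz and Gassiat \cite{DFG} observe that otherwise the problem over all controls typically degenerates.
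\item The control enters $\sigma$, but is required to be regular, and its oscillations are penalized. See Allan and Cohen \cite{AC} and Iannucci, Crisan and Cass \cite{ICC}.
\item For $H>1/2$, Hairer and Li \cite{HL} use stochastic sewing to treat coefficients that are only measurable, or even distributional, in time. This handles one deterministic control, or one that is independent of $B$. As in It\^o's theory, the exceptional set depends on the control, so one cannot optimize after seeing $B$.
\end{enumerate}
The question left by these works is the following.
\begin{quote}
{\bf Problem}: for which sets $\cU$ of measurable controls can (\ref{eq}) be solved simultaneously for all $u\in\cU$, in such a way that optimal controls exist for almost every path of $B$?
\end{quote}

We answer it for $1/4<H<1$, controls with values in a compact set, and coefficients that are bounded together with all their derivatives. The simplest instances of (\ref{eq}) are the equations $dx=f(u)\,dB^1$, whose terminal values are the Wiener integrals
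\begin{equation}\label{wi}
\int_0^Tf(u_s)\,dB^1_s,\qquad f\mbox{ smooth}.
\end{equation}
These integrals always exist if $H\ge1/2$, and we assume that they exist if $H<1/2$. It turns out that they contain the only obstruction.
\begin{enumerate}
\item On a closed set $\cU$ of relaxed controls, the problem is well posed for all coefficients and all continuous costs if and only if the Gaussian processes (\ref{wi}) have continuous versions on $\cU$ (Theorem \ref{sets}). The solution is then the uniform limit over $\cU$ of the classical solutions obtained by smoothing $B$.
\item For a random control of law $\mu$, these classical solutions converge, for all coefficients and whatever the dependence between the control and $B$, if and only if an integral of the small-ball probabilities of $\mu$ is almost everywhere finite (Theorem \ref{laws}). Neither adaptedness nor Malliavin differentiability is involved.
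\end{enumerate}
By the theorems of Dudley, Fernique and Talagrand \cite{Du,LT,Ta}, sample continuity of a Gaussian process is a metric property of its index set. What matters is thus the size of the set of controls. For $H\ge1/2$, its elements need no regularity at all. Young's condition reappears as the condition for a H\"older ball to be small enough (Section \ref{ex}). To our knowledge both theorems are new even for Brownian motion. Note that necessity refers to the whole class of coefficients, since a particular $\sigma$ may of course allow more controls.

The main step is to bound the rough path norm of $\int f\,dB$, uniformly over a class of integrands $f$, by the expected supremum of the terminal values $\int_0^Tf\,dB$. There are two cases. If $H>1/2$, only increments have to be estimated, and we combine generic chaining with a multiplier estimate. If $H\le1/2$, double and triple integrals appear. Their tails are not subgaussian, so a direct chaining would ask for more than Gaussian continuity. We decouple them and chain in one argument at a time, conditionally on the others.

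Several ingredients are borrowed. The multiplier estimate is of a kind going back to Hirschman \cite{Hi}, and its proof uses the decomposition of \cite{CRS}. Gaussian decoupling is classical, see \cite{AG}. The rough path above fBm is due to Coutin and Qian \cite{CQ}. Rough paths were applied to anticipating vector fields in \cite{CFV}, where one lift of the noise suffices; here each control needs its own lift. For linear functionals, simultaneous versions were studied by Tsirelson \cite{Ts}, and the supremum over couplings with a prescribed law of the index goes back to Fernique; see Liu \cite{Liu} for sharp bounds on it. Our use of Kellerer's duality is close in spirit to \cite{VZP}.

Section 2 collects the tools. Sections 3 and 4 prove the maximal inequality in the two cases. Section 5 treats the control problem and Section 6 treats random controls. Section 7 gives examples.

\section{Wiener integrals and multipliers}

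We fix $T>0$, $H\in(1/4,1)$ and a two-sided fBm $B=(B^1,\dots,B^d)$ with independent components. We also fix a smooth compactly supported probability density $\rho$, and set $B^\eps=\eps^{-1}\rho(\cdot/\eps)*B$. The constants $C$ never depend on $\eps$.

Let $\cE$ be the space of bounded Borel functions $f$, vanishing outside $[0,T]$, such that
$$\|f\|^2=c_H\int_\R|\hat f(\xi)|^2|\xi|^{1-2H}d\xi<\infty,$$
where $c_H$ is chosen so that $\|\one_{[s,t]}\|=|t-s|^H$. Finiteness is automatic if $H\ge1/2$. Step functions are dense in $\cE$, and the Wiener integral $W(f)=\int f\,dB^1$ has variance $\|f\|^2$. The variable $W^\eps(f)=\int f\,dB^{\eps,1}$ has variance at most $\|f\|^2$, and tends to $W(f)$ in $L^2$. The {\it width} of $F\subset\cE$ is
$$w(F)=\sup\Big\{\E\max_{f\in F'}|W(f)|:\ F'\subset F\mbox{ finite}\Big\}.$$

We recall two facts on Gaussian processes \cite{LT,Ta}. First, let $S<\infty$ be the supremum of the absolute values of a countable centered Gaussian family with variances at most $v$. Then $\E S<\infty$ and
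\begin{equation}\label{conc}
\PP(|S-\E S|>x)\le2e^{-x^2/2v}.
\end{equation}
It follows that, for $x\ge1$ and $c>0$,
\begin{equation}\label{tail}
\PP(S>Cx\,\E S)\le2e^{-x^2},\qquad\qquad \PP(S\le K)\ge c\ \Longrightarrow\ \E S\le C(c)K .
\end{equation}
Second, Talagrand's theorem provides, when $w(F)<\infty$, sets $T_n\subset F$ with at most $2^{2^n}$ elements such that
\begin{equation}\label{tal}
\sup_{f\in F}\sum_{n\ge0}2^{n/2}\,{\rm dist}(f,T_n)\le Cw(F).
\end{equation}
The same holds for any centered Gaussian process and its canonical distance. If $F$ is finite, let $\pi_nf$ be a point of $T_n$ nearest to $f$, and put $\pi_{-1}f=0$ and $\delta_nf=\pi_nf-\pi_{n-1}f$. Then $\pi_nf=f$ for large $n$, and
\begin{equation}\label{links}
\max_{f\in F}\sum_{n\ge0}2^{n/2}\|\delta_nf\|\le Cw(F).
\end{equation}

\begin{lemma}\label{mult}
Let $h=|H-1/2|$, and let $\gamma\ge1$ satisfy $\gamma h<1$. For a right-continuous compactly supported function $\varphi$, let $N_\gamma(\varphi)$ be the sum of its supremum norm and its $\gamma$-variation norm. Then
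$$\|\varphi f\|\le CN_\gamma(\varphi)\|f\|,\qquad f\in\cE.$$
In particular, $\|\sum_ic_i\one_{[t_i,t_{i+1})}f\|\le C|c|_{\ell^\gamma}\|f\|$ for every partition $(t_i)$.
\end{lemma}
{\bf Proof of Lemma \ref{mult}}. The case $h=0$ is obvious. Otherwise $\|\cdot\|$ is the homogeneous Sobolev norm of order $\pm h$. By duality it is enough to treat the order $+h$, that is, the norm
$$[f]^2=\iint\frac{|f(x)-f(y)|^2}{|x-y|^{1+2h}}\,dx\,dy .$$
Suppose first that $|\varphi|\le1$ and that $\varphi$ is locally constant outside a set $P$ of $J\ge1$ points. Then
$$[\varphi f]^2\le2[f]^2+C\int|f(x)|^2\,{\rm dist}(x,P)^{-2h}dx .$$
The symmetric decreasing rearrangement of ${\rm dist}(\cdot,P)^{-2h}$ is at most $J^{2h}|x|^{-2h}$. Writing $f^*$ for the rearrangement of $f$, the last integral is therefore at most $J^{2h}\int|f^*|^2|x|^{-2h}dx$. The fractional Hardy inequality and the inequality $[f^*]\le[f]$ (see \cite{FS} for both) give $[\varphi f]\le CJ^h[f]$.

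Now let $N_\gamma(\varphi)\le1$. Sample $\varphi$ at the successive times at which it moves by more than $2^{-j}$ from the last sampled value. This yields a step function $\varphi_j$ with at most $2^{j\gamma}$ jumps and $|\varphi-\varphi_j|\le2^{-j}$. Hence $[\varphi_0f]\le C[f]$ and $[(\varphi_j-\varphi_{j-1})f]\le C2^{-j(1-\gamma h)}[f]$, which is summable. \fin

For a continuous function $A=(A_{s,t})_{0\le s\le t\le T}$ vanishing on the diagonal and $\kappa\ge1$, we set
$$|A|_\kappa=\sup\Big(\sum_i|A_{t_i,t_{i+1}}|^\kappa\Big)^{1/\kappa},$$
the supremum being over partitions of $[0,T]$. This norm dominates the supremum norm, and defines a Banach space $V_\kappa$. A {\it clock} is a continuous nondecreasing function $\tau$ on $[0,T]$ with $\tau(0)=0$. We write $\tau_{s,t}=\tau(t)-\tau(s)$.

Given real Lipschitz paths $z^1,\dots,z^k$ and a {\it block} $\{a,\dots,b\}$ of length $\ell=b-a+1$, put
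$$I^{a,b}_{s,t}=\int_{s<r_a<\dots<r_b<t}dz^a_{r_a}\cdots dz^b_{r_b},$$
with the value $1$ for an empty block. Chen's relation reads $I^{a,b}_{s,t}=\sum_{c=a-1}^bI^{a,c}_{s,r}I^{c+1,b}_{r,t}$ for $s\le r\le t$. Together with the binomial formula, it shows that
\begin{equation}\label{D}
D_{s,t}=\max_{a\le b}\big(\ell!\,|I^{a,b}_{s,t}|\big)^{1/\ell}\qquad\mbox{satisfies}\qquad D_{s,t}\le D_{s,r}+D_{r,t}.
\end{equation}
We shall use Kolmogorov's criterion in the following form.

\begin{lemma}\label{kol}
Let $k\le3$, $1\le\kappa<p$ and $p\ge k$. Let $z^1,\dots,z^k$ be jointly Gaussian Lipschitz paths, some of which may be deterministic. Suppose that $\tau$ is a deterministic clock with $\tau(T)\le M$, and that $\|I^{a,b}_{s,t}\|_{L^2}\le M\tau_{s,t}^{\ell/\kappa}$ for all blocks and all $s\le t$. Then $\E|I^{1,k}|_{p/k}\le C(M,\kappa,p,T)$.
\end{lemma}
{\bf Proof of Lemma \ref{kol}}. Replace $\tau(t)$ by $\tau(t)+t$ and take it as the new time. By hypercontractivity, $\|D_{s,t}\|_{L^m}\le C_m\tau_{s,t}^{1/\kappa}$ for all $m$. Kolmogorov's dyadic argument, which only uses continuity and (\ref{D}), gives $D_{s,t}\le\Xi\,\tau_{s,t}^{1/p}$, where every moment of $\Xi$ is bounded by a constant. Thus $|I^{1,k}|_{p/k}\le C\,\Xi^k$. \fin

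Finally, for $f_1,\dots,f_k\in\cE$ and indices $i_1,\dots,i_k\in\{1,\dots,d\}$, which we omit from the notation, let
$$I^\eps_{s,t}(f_1,\dots,f_k)=\int_{s<r_1<\dots<r_k<t}\ \prod_{j=1}^kf_j(r_j)\,\dot B^{\eps,i_j}_{r_j}\,dr_j .$$

\section{First case: when $H>1/2$}

\begin{thm}\label{young}
Let $H>1/2$ and $1/2<1/p<\min(H,3/2-H)$. There are $\theta\in(0,1)$ and $C$ such that, for all $\eps>0$ and every finite set $F\subset\cE$ of functions bounded by $2$,
$$\E\max_{f\in F}|I^\eps(f)|_p\le C\big(w(F)+w(F)^\theta\big).$$
\end{thm}
{\bf Proof of Theorem \ref{young}}. Choose $\theta$ with $H(1-\theta)>1/p$, and let $\delta\in\cE$ be bounded by $4$. Since $\|\cdot\|^2$ is given by the positive kernel $H(2H-1)|t-s|^{2H-2}$, we have $\|\delta\one_{[s,t]}\|\le4|t-s|^H$. Lemma \ref{mult} gives $\|\delta\one_{[s,t]}\|\le C\|\delta\|$. Hence $\|\delta\one_{[s,t]}\|\le C\|\delta\|^\theta|t-s|^{H(1-\theta)}$, and Lemma \ref{kol} yields
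$$\E|I^\eps(\delta)|_p\le C\|\delta\|^\theta .$$

Let $\gamma$ be the exponent conjugate to $p$, so that $1/\gamma>H-1/2$. By duality, $|I^\eps(\delta)|_p$ is the supremum of the integrals of $\sum_ic_i\one_{[t_i,t_{i+1})}\delta$ against $B^{\eps,i_1}$, over all partitions and all $c$ with $|c|_{\ell^\gamma}\le1$. By Lemma \ref{mult} these integrals have variance at most $C\|\delta\|^2$. So (\ref{conc}) gives
$$\PP\big(|I^\eps(\delta)|_p>C\|\delta\|^\theta+Cx\|\delta\|\big)\le2e^{-x^2}.$$
Apply this, with $x2^{n/2}$ in place of $x$, to the at most $2^{2^{n+1}}$ functions $\delta_nf$. A union bound produces a random variable $S$ with $\E S\le C$ such that
$$|I^\eps(\delta_nf)|_p\le C\|\delta_nf\|^\theta+S\,2^{n/2}\|\delta_nf\|\qquad\mbox{for all }n\ge0,\ f\in F.$$
It remains to sum over $n$ using (\ref{links}), which also gives $\|\delta_nf\|\le C2^{-n/2}w(F)$. \fin

\section{Second case: when $1/4<H\le1/2$}

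Here the estimate is homogeneous, and no uniform bound on the integrands is needed.

\begin{thm}\label{rough}
Let $1/4<H\le1/2$ and $1/H<p<4$, and let $k\le p$ be a positive integer. There is $C$ such that, for all $\eps>0$ and all finite sets $F_1,\dots,F_k\subset\cE$,
\begin{equation}\label{max}
\E\max_{f_1\in F_1,\dots,f_k\in F_k}|I^\eps(f_1,\dots,f_k)|_{p/k}\le C\,w(F_1)\cdots w(F_k).
\end{equation}
\end{thm}

The proof needs three lemmas.

\begin{lemma}\label{clock}
Let $\kappa>1/H$, and let $f\in\cE$ with $\|f\|\le1$. There is a clock $\tau$ such that $\tau(T)\le C$ and $\|f\one_{[s,t]}\|^\kappa\le\tau_{s,t}$.
\end{lemma}
{\bf Proof of Lemma \ref{clock}}. Define $\gamma$ by $1/\gamma=1/2-1/\kappa$, so that $1/\gamma>1/2-H$. Apply Lemma \ref{mult} to the coefficients $\pm c_i$ and average over the signs:
$$\sum_ic_i^2\,\|f\one_{[t_i,t_{i+1}]}\|^2\le C|c|_{\ell^\gamma}^2 .$$
As $\gamma/2$ and $\kappa/2$ are conjugate, we get $\sum_i\|f\one_{[t_i,t_{i+1}]}\|^\kappa\le C$. The path $t\mapsto f\one_{[0,t]}$ is continuous for $\|\cdot\|$, by Lemma \ref{mult} and the density of step functions. Let $\tau(t)$ be the $\kappa$-th power of its $\kappa$-variation on $[0,t]$. This function is continuous by \cite[Chapter 5]{FV}. \fin

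\begin{lemma}\label{trace}
Let $\Gamma_\eps(t)=\E[\dot B^{\eps,1}_0\dot B^{\eps,1}_t]$ and $\beta_\eps(f,g)=\iint_{r<r'}f(r)g(r')\Gamma_\eps(r'-r)\,dr\,dr'$. Then $|\beta_\eps(f,g)|\le C\|f\|\|g\|$ for $f,g\in\cE$.
\end{lemma}
{\bf Proof of Lemma \ref{trace}}. By Plancherel's formula it suffices to show that
$$\Big|\int_0^\infty\Gamma_\eps(t)e^{-i\xi t}dt\Big|\le C|\xi|^{1-2H}.$$
Since $\Gamma_\eps(t)=\eps^{2H-2}\Gamma_1(t/\eps)$, we may take $\eps=1$. If $H=1/2$, then $\Gamma_1$ is bounded with compact support, and the bound is clear. If $H<1/2$, then $|\Gamma_1(t)|\le C(1+|t|)^{2H-2}$. Moreover $\int_0^\infty\Gamma_1=0$, because $\Gamma_1$ is even and its Fourier transform vanishes at $0$. The integral is thus bounded by $C\int_0^\infty t^{2H-2}\min(1,|\xi|t)\,dt=C'|\xi|^{1-2H}$. \fin

\begin{lemma}\label{chain}
Let $k\le3$, and let $F_1,\dots,F_k\subset\cE$ be finite sets containing $0$, of width at most $1$. Let $\Lambda$ be a random $k$-linear map on $\cE^k$ with values in a normed space. Suppose that for each $j$ there is a random variable $K_j>0$ such that
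$$\PP\big(|\Lambda(f_1,\dots,f_{j-1},\delta,f_{j+1},\dots,f_k)|>xK_j\|\delta\|\ \big|\ K_j\big)\le2e^{-x^2}$$
for all $x\ge1$, $\delta\in F_j-F_j$ and $f_i\in F_i$. Then $\E\max_{F_1\times\dots\times F_k}|\Lambda|\le C\sum_j\E K_j$.
\end{lemma}
{\bf Proof of Lemma \ref{chain}}. By telescoping, $\Lambda(f_1,\dots,f_k)=\sum_{n\ge0}\sum_j\Lambda_{n,j}$, where
$$\Lambda_{n,j}=\Lambda(\pi_nf_1,\dots,\pi_nf_{j-1},\delta_nf_j,\pi_{n-1}f_{j+1},\dots,\pi_{n-1}f_k).$$
Let $S_j$ be the smallest number such that $|\Lambda_{n,j}|\le S_jK_j2^{n/2}\|\delta_nf_j\|$ for all $n$ and all $f_1,\dots,f_k$. For each $n$ there are at most $2^{4\cdot2^n}$ possible arguments. Hence, for $x\ge3$,
$$\PP(S_j>x\mid K_j)\le2\sum_n2^{4\cdot2^n}e^{-x^22^n}\le Ce^{-x^2/2}.$$
So $\E[S_jK_j]\le C\,\E K_j$. By (\ref{links}), $\max|\Lambda|\le C\sum_jS_jK_j$. \fin

\noindent{\bf Proof of Theorem \ref{rough}}. We may assume that $0\in F_j$ and $w(F_j)=1$. Fix $\kappa\in(1/H,p)$. Then $\kappa>2$, and $1/\kappa>1/4>1/2-H$, so that Lemma \ref{mult} applies with $\gamma=\kappa$. This is where $H>1/4$ is used.

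\medskip
{\it First step: independent noises}. Let $\tilde I$ be defined like $I^\eps$, but with $k$ independent scalar fBms, one in each position. We prove (\ref{max}) for $\tilde I$ by induction on $k$, for all allowed values of $p$.

Fix a position $j$, and let
$$L=1+\max\,|\tilde I(f_a,\dots,f_b)|_{\kappa/\ell}^{1/\ell},$$
where the maximum is over the blocks not containing $j$ and over $f_i\in F_i$. If $k=1$, we put $L=1$. These blocks have length at most $2$, so the induction hypothesis and (\ref{tail}) give $\E L^2\le C$.

We now condition on all the noises except the $j$-th, which fixes $L$. Take $f_i\in F_i$ for $i\ne j$, and a nonzero $\delta\in\cE$. Let $z^i$ be the integral of $f_i/L$ against the $i$-th smoothed noise, and let $z^j$ be that of $g=\delta/\|\delta\|$ against the $j$-th. We check the hypothesis of Lemma \ref{kol} for these paths.

Define $D$ as in (\ref{D}), using only the blocks that avoid $j$. By the choice of $L$ we have $|D|_\kappa\le C$. The $\kappa$-th power of the $\kappa$-variation of $D$ on $[0,t]$ is a clock, its continuity following from (\ref{D}) and the Lipschitz property of the paths. Add to it the clock of $g$ given by Lemma \ref{clock}, and call the sum $\tau$. Then $\tau(T)\le C$, and $|I^{a,b}_{s,t}|\le\tau_{s,t}^{\ell/\kappa}$ for the blocks avoiding $j$. For a block containing $j$,
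$$I^{a,b}_{s,t}=\int_s^t\varphi(r)\,dz^j_r,\qquad\varphi(r)=I^{a,j-1}_{s,r}\,I^{j+1,b}_{r,t},$$
and $\varphi$ is fixed by the conditioning. If $X$ is the integral of a block of length $\ell'\in\{1,2\}$ avoiding $j$, Chen's relation gives, for $s\le r\le r'\le t$,
$$|X_{s,r'}-X_{s,r}|+|X_{r',t}-X_{r,t}|\le C\,\tau_{s,t}^{(\ell'-1)/\kappa}\,\tau_{r,r'}^{1/\kappa}.$$
Therefore $N_\kappa(\varphi\one_{[s,t)})\le C\tau_{s,t}^{(\ell-1)/\kappa}$. By Lemma \ref{mult}, the conditional $L^2$ norm of $I^{a,b}_{s,t}$ is at most
$$\|\varphi g\one_{[s,t]}\|\le C\tau_{s,t}^{(\ell-1)/\kappa}\,\|g\one_{[s,t]}\|\le C\tau_{s,t}^{\ell/\kappa}.$$
Lemma \ref{kol} now shows that $|\tilde I(f_1,\dots,\delta,\dots,f_k)|_{p/k}$ has conditional expectation at most $CL^{k-1}\|\delta\|$. Conditionally, this variable is a norm of a centered Gaussian process. By (\ref{tail}), Lemma \ref{chain} applies with $K_j=CL^{k-1}$, and the induction is complete.

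\medskip
{\it Second step: Wick products}. Let $I^\diamond$ be defined like $I^\eps$, with the product of the $\dot B^{\eps,i_j}_{r_j}$ replaced by their Wick product. Write $B=k^{-1/2}(B_{(1)}+\dots+B_{(k)})$, where the $B_{(j)}$ are independent copies of $B$. Build $\tilde I$ with the component $i_j$ of $B_{(j)}$ in position $j$. A product of independent centered Gaussian variables is a Wick product, and conditioning on $B$ acts on a Wick product factor by factor. Hence $\E[\tilde I\mid B]=k^{-k/2}I^\diamond$. By Jensen's inequality, (\ref{max}) holds for $I^\diamond$.

\medskip
{\it Third step: traces}. It remains to treat $R=I^\eps-I^\diamond$, which vanishes if $k=1$. If $k=2$, then $R_{s,t}$ is either $0$ or $\beta_\eps(f_1\one_{[s,t]},f_2\one_{[s,t]})$. Lemmas \ref{clock} and \ref{trace} give $|R|_{p/2}\le C\|f_1\|\|f_2\|$. This is enough, since $\|f\|\le Cw(F_j)$ for $f\in F_j$.

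Let $k=3$. By Wick's formula, $R_{0,T}(g_1,g_2,g_3)$ is a sum of at most three terms of the form
$$\int_0^T\psi(r)g_j(r)\,dB^{\eps,i_j}_r,\qquad\psi(r)=\beta_\eps(g_a\one_{J},g_b\one_{J'}),$$
where $\{a,b,j\}=\{1,2,3\}$ and each of $J,J'$ is $[0,r]$ or $[r,T]$. Lemmas \ref{clock} and \ref{trace} give $N_\kappa(\psi\one_{[0,T)})\le C\|g_a\|\|g_b\|$. By Lemma \ref{mult}, each term has $L^2$ norm at most $C\|g_1\|\|g_2\|\|g_3\|$. We combine this with the second step, applied to singletons, and with hypercontractivity. Including the cases already proved, we obtain
$$\|I^\eps_{0,T}(g_1,\dots,g_\ell)\|_{L^2}\le C\|g_1\|\cdots\|g_\ell\|,\qquad\ell\le3 .$$
Apply this to the functions $f_j\one_{[s,t]}/\|f_j\|$. Lemmas \ref{clock} and \ref{kol} then give $\E|I^\eps(f_1,f_2,f_3)|_{p/3}\le C\prod\|f_j\|$ for all $f_1,f_2,f_3\in\cE$. The same bound holds for $I^\diamond$, hence for $R$. But $R$ is a centered Gaussian process. So, by (\ref{tail}), Lemma \ref{chain} applies to $R$ with constant $K_j$. \fin

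\section{Existence of optimal controls}

From now on, $H$ is arbitrary in $(1/4,1)$. Let $U\subset\R^m$ be compact. A {\it relaxed control} is a measure $q=q_t(da)\,dt$ on $[0,T]\times U$, where the $q_t$ are probability measures. The set $\cV$ of relaxed controls is compact and metrizable for the vague topology. An ordinary control $u$ is identified with $\delta_{u_t}(da)\,dt$. For a smooth function $f$ on $\R^m$, we write $f(q)$ for the function $t\mapsto\one_{[0,T]}(t)\int_Uf\,dq_t$.

\begin{definition}
A control $q$ is admissible if $f(q)\in\cE$ for every smooth $f$; this always holds when $H\ge1/2$. A closed set $\cU\subset\cV$ of admissible controls satisfies condition {\rm(G)} if, for every smooth $f$, the Gaussian process $q\mapsto W(f(q))$ has a continuous version on $\cU$.
\end{definition}

By {\it data} we mean an initial point $x_0$ in a Euclidean space of any finite dimension, and coefficients $\sigma(t,x,a)$ and $b(t,x,a)$ that are bounded together with all their derivatives. Let $x^{q,\eps}$ solve the ordinary differential equation
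\begin{equation}\label{ode}
x_t=x_0+\int_0^t\!\!\int_U\sigma(s,x_s,a)\,q_s(da)\,dB^\eps_s+\int_0^t\!\!\int_Ub(s,x_s,a)\,q_s(da)\,ds .
\end{equation}
It is classical that $q\mapsto x^{q,\eps}$ is continuous from $\cV$ to $C([0,T])$.

A singleton trivially satisfies (G). The implication (i)$\Rightarrow$(ii) below thus shows that, for each admissible $q$, $x^{q,\eps}$ has a limit in probability. We call this limit the {\it solution} $x^q$. A version of $(x^q)_{q\in\cU}$ is {\it separable} if there is a countable $\cU_0\subset\cU$ such that, almost surely, its graph over $\cU_0$ is dense in its graph over $\cU$.

\begin{thm}\label{sets}
Let $1/4<H<1$, and let $\cU$ be a nonempty closed set of admissible controls. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cU$ satisfies {\rm(G)}.
\item[(ii)] For all data, $x^{q,\eps}_t$ converges in probability as $\eps\to0$, uniformly in $(q,t)\in\cU\times[0,T]$.
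\item[(iii)] For all data, $q\mapsto x^q$ has a version that is continuous from $\cU$ to $C([0,T])$.
\item[(iv)] For all data, $(x^q)_{q\in\cU}$ has a separable version such that, for each continuous $\Phi:\cU\times C([0,T])\to\R$, the cost $J(q)=\Phi(q,x^q)$ almost surely attains its infimum on $\cU$.
\end{enumerate}
In this case the continuous versions can be constructed, for all data, on a single event of probability one. Moreover $\min_\cU\Phi(q,x^{q,\eps})\to\min_\cU J$ in probability.
\end{thm}

Fix $p$ as in Theorem \ref{young} or Theorem \ref{rough}, according to the value of $H$. For fixed $\eps$ and $k\le p$, the map $I^\eps$, with values in $V_{p/k}$, is continuous for the weak$^*$ convergence of uniformly bounded integrands. Indeed the iterated integrals then converge uniformly, and they are uniformly $O(|t-s|^k)$. Suprema over uniformly bounded classes are therefore countable suprema, and Theorems \ref{young} and \ref{rough} extend to such classes.

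\begin{prop}\label{word}
Let $\cU$ be a closed set of admissible controls, and let $k\le p$. Let $f_1,\dots,f_k$ be smooth functions such that each $W(f_j(\cdot))$ has a continuous version on $\cU$. Then $q\mapsto I^\eps(f_1(q),\dots,f_k(q))$ converges in probability in $C(\cU;V_{p/k})$.
\end{prop}
{\bf Proof of Proposition \ref{word}}. We may assume $|f_j|\le1$. Let $G$ be the continuous version of $W(f_j(\cdot))$. Being Gaussian, it is continuous in $L^2$. So $F_j=f_j(\cU)$ is compact for $\|\cdot\|$, and it has finite width. The sets $P_r=\{(q,q'):\|f_j(q)-f_j(q')\|\le r\}$ are compact, and decrease to $P_0$ as $r\to0$. Almost surely, $G(q)-G(q')$ vanishes on a countable dense subset of $P_0$, hence on $P_0$. By dominated convergence,
$$w\big(\{g-g':\ g,g'\in F_j,\ \|g-g'\|\le r\}\big)\longrightarrow0\qquad\mbox{as }r\to0 .$$
Let $\eta\in(0,1)$. Take a fine finite net of $F_j$, and approximate each of its points by a step function. If $H>1/2$, the step functions can be taken bounded by $1$, since $\|\cdot\|$ is dominated by the $L^2$ norm. We obtain a map $g\mapsto g^\eta$ from $F_j$ to a finite set of step functions such that $w(\{g-g^\eta:g\in F_j\})\le\eta$.

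By multilinearity and Theorem \ref{young} or \ref{rough},
$$\sup_\eps\ \E\sup_{q\in\cU}\big|I^\eps(f_1(q),\dots,f_k(q))-I^\eps(f_1(q)^\eta,\dots,f_k(q)^\eta)\big|_{p/k}\longrightarrow0\qquad\mbox{as }\eta\to0.$$
It is known that, for $H>1/4$ and $p>1/H$, the iterated integrals of $B^\eps$ of each order $\ell\le p$ converge in probability in $V_{p/\ell}$; see \cite{CQ} and, for mollifiers, \cite[Chapter 15]{FV}. By Chen's relation, $I^\eps$ therefore converges on each of the finitely many $k$-tuples of step functions involved. Our family is thus Cauchy in probability. \fin

Only the values of $f$ on $U$ matter. Placing $U$ inside a large cube and using a cutoff, we may regard smooth functions as elements of the Fr\'echet space $C^\infty(\TT)$, where $\TT$ is a torus. Let $(e_l)_{l\ge1}$ be the real trigonometric system, with $|e_l|\le1$, ordered by increasing frequency. Each $C^N$ norm of $e_l$ grows polynomially in $l$, and the Fourier coefficients of a smooth function decay faster than any power of $l$.

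\medskip
\noindent{\bf Proof of Theorem \ref{sets}}.

{\it First step: {\rm(i)} implies {\rm(ii)}}. By Baire's theorem, a finite lower semicontinuous seminorm on $C^\infty(\TT)$ is continuous. By Fatou's lemma this applies to $f\mapsto\|f(q)\|$ for each $q\in\cU$. It then applies to $f\mapsto w(f(\cU))$, which is a supremum of continuous seminorms and is finite by (G). Hence there is $N\ge0$ such that
$$w(e_l(\cU))\le Cl^N,\qquad l\ge1 .$$
Put $\lambda_l=l^{-N-2}$ and $B^{\eps,0}_t=t$, and consider the Lipschitz path with values in $\ell^1$
$$Z^{q,\eps}_t=\Big(\lambda_l\int_0^te_l(q)(s)\,dB^{\eps,i}_s\Big)_{0\le i\le d,\ l\ge1}.$$
We give the tensor powers of $\ell^1$ their $\ell^1$ norms. A coordinate of the iterated integral of order $k\le p$ of $Z^{q,\eps}$ is $\lambda_{l_1}\cdots\lambda_{l_k}$ times $I^\eps(e_{l_1}(q),\dots,e_{l_k}(q))$, where the index $0$ is now allowed. We claim that the latter converges in probability in $C(\cU;V_{p/k})$, and that
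\begin{equation}\label{coord}
\E\sup_{q\in\cU}|I^\eps(e_{l_1}(q),\dots,e_{l_k}(q))|_{p/k}\le C(l_1\cdots l_k)^N .
\end{equation}
If no index is $0$, this follows from Proposition \ref{word} and Theorems \ref{young} and \ref{rough}. Otherwise the integral equals $\int_s^tX_{s,r}Y_{r,t}\,g(r)\,dr$, where $|g|\le1$ and $X,Y$ are shorter, possibly empty, iterated integrals. This expression is bilinear in $(X,Y)$, and its norm in $V_1$ is at most $T\sup|X|\sup|Y|$. The claim follows by induction on $k$. When $X$ and $Y$ both have length one, we use the Cauchy--Schwarz inequality and (\ref{tail}).

By (\ref{coord}) and the choice of $\lambda_l$, the coordinates can be summed uniformly in $\eps$. The lift of $Z^{q,\eps}$ thus converges in probability, uniformly in $q$, to a random continuous map $q\mapsto{\bf Z}^q$ from $\cU$ to the space of geometric $p$-rough paths over $\ell^1$. This map does not depend on the data.

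Now take any data, and add time to the state to make the coefficients autonomous. Expand the columns $\sigma_1,\dots,\sigma_d$ of $\sigma$, and $\sigma_0=b$, as $\sigma_i(x,a)=\sum_le_l(a)A_{i,l}(x)$ for $a\in U$. Equation (\ref{ode}) becomes
$$dx=\sum_{i,l}\lambda_l^{-1}A_{i,l}(x)\,d(Z^{q,\eps})^{i,l}.$$
The fields $\lambda_l^{-1}A_{i,l}$ are bounded in $C^5_b$, uniformly in $(i,l)$. They therefore define a ${\rm Lip}(4)$ map into the linear operators from $\ell^1$ to the state space. Lyons' universal limit theorem \cite[Theorem 5.3]{LCL} states that, in Banach spaces and for ${\rm Lip}(\gamma)$ fields with $\gamma>p$, the solution map extends continuously to geometric $p$-rough paths. Let $x^q$ be the image of ${\bf Z}^q$.

Every sequence $\eps_n\to0$ has a subsequence along which the lifts converge almost surely, uniformly on $\cU$. Along it, $x^{q_n,\eps_n}\to x^q$ whenever $q_n\to q$ in $\cU$. Since $\cU$ is compact, this proves (ii), as well as the last two assertions of the theorem.

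\medskip
{\it Second step}. A uniform limit of continuous maps is continuous, so (ii) implies (iii). Since $\cU$ is compact, (iii) implies (iv).

\medskip
{\it Third step: {\rm(iv)} implies {\rm(i)}}. Fix a smooth $f$, and apply (iv) to $dx=f(u)\,dB^1$ with $x_0=0$. Then $G(q)=x^q_T$ is a separable version of $W(f(q))$. The cost $(1+G(q)^2)^{-1}$ attains its infimum, so $G$ is almost surely bounded. By (\ref{tal}), $f(\cU)$ is totally bounded for $\|\cdot\|$. If $q_n\to q$, then $f(q_n)\to f(q)$ as distributions, hence also for $\|\cdot\|$. Thus $G$ has a continuous covariance.

Let $\varrho$ be a metric on $\cU$. The oscillation theorem of It\^o and Nisio (\cite{IN}, \cite[Theorem 5.3.7]{MR}) provides a deterministic function $\alpha$ with two properties. Almost surely, the oscillation of $G$ at every point $q$ equals $\alpha(q)$. And for each fixed $q_0$, almost surely,
$$M(r):=\sup_{\varrho(q,q_0)\le r}G(q)-G(q_0)\ \downarrow\ \alpha(q_0)/2\qquad\mbox{as }r\downarrow0 .$$
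Suppose that $\alpha(q_0)>0$. This number is finite because $G$ is bounded. Choose $r_n\downarrow0$ with $r_0={\rm diam}\,\cU$, and positive numbers $c_n\to0$, such that with probability at least $1/2$ we have $M(r_n)<\alpha(q_0)/2+c_n$ for all $n$. Let $\phi$ be continuous, with $\phi(0)=0$ and $\phi\ge c_n$ on $[r_{n+1},r_n]$. Consider
$$J(q)=\phi(\varrho(q,q_0))-x^q_T .$$
On the above event, $J(q)>-G(q_0)-\alpha(q_0)/2$ for every $q$, including $q_0$. Yet this lower bound is the lower limit of $J$ at $q_0$. So the infimum is not attained, contrary to (iv). Hence $\alpha\equiv0$, and $G$ is continuous. \fin

\section{Random controls}

We now let the control be a random variable $Q$, which may depend on the whole path of $B$. Given its law $\mu$ and a smooth $f$, we set
$$m_f(q)=\int_0^1\sqrt{\log\frac1{\mu\{q':\|f(q')-f(q)\|\le r\}}}\;dr .$$

\begin{thm}\label{laws}
Let $1/4<H<1$, and let $\mu$ be a probability measure on $\cV$ carried by a Borel set of admissible controls. The following are equivalent.
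\begin{enumerate}
\item[(a)] For every pair $(Q,B)$ in which $Q$ has law $\mu$ and $B$ is an fBm of index $H$, and for all data, $x^{Q,\eps}$ converges in probability in $C([0,T])$.
\item[(b)] For every smooth $f$, $m_f(q)<\infty$ for $\mu$-almost every $q$.
\item[(c)] There are closed sets satisfying {\rm(G)} whose $\mu$-measure is arbitrarily close to $1$.
\end{enumerate}
\end{thm}

We view $\PP$ as the law of $B$ on $\Omega=C(\R;\R^d)$. The set $\Pi$ of couplings of $\mu$ and $\PP$ is compact and metrizable. We shall use Kellerer's duality theorem \cite{Ke}. It states that, for probability measures $\nu,\nu'$ on Polish spaces and a Borel subset $\mathcal R$ of the product,
\begin{equation}\label{kel}
\sup_\pi\pi(\mathcal R)=\inf\big\{\nu(S^c)+\nu'(O^c):\ (S\times O)\cap\mathcal R=\emptyset\big\},
\end{equation}
where $\pi$ ranges over the couplings of $\nu$ and $\nu'$, and $S,O$ over Borel sets.

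\medskip
\noindent{\bf Proof of Theorem \ref{laws}}. That (c) implies (a) is immediate from Theorem \ref{sets}(ii). For the other implications we write $G_n^f(q,\omega)=W^{1/n}(f(q))$, a continuous function on $\cV\times\Omega$.

\medskip
{\it First step: {\rm(a)} implies {\rm(b)}}. Fix $f$. It suffices to show that $m_f$ is finite on a set of positive measure. Indeed, suppose that $E=\{m_f=\infty\}$ had positive measure. The law $\mu'=\mu(\cdot\,|E)$ inherits (a), because each of its couplings is dominated by a multiple of an element of $\Pi$. Its small-ball integral would then be finite at some point of $E$. This is impossible, since $\mu\ge\mu(E)\mu'$.

By (a), the closed sets
$$\Pi_K=\{\pi\in\Pi:\ \pi(|G_n^f|>K)\le1/4\mbox{ for all }n\},\qquad K=1,2,\dots,$$
cover $\Pi$. By Baire's theorem, one of them has an interior point $\pi_0$. Take finite Borel partitions $(A_i)$ of $\cV$ and $(\Omega_j)$ of $\Omega$ into sets of small diameter, apart from one $\Omega_j$ of small probability. If they are fine enough, every $\pi\in\Pi$ that gives the cells $A_i\times\Omega_j$ the same masses as $\pi_0$ lies in $\Pi_K$.

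Fix $n$. There is a cell of positive $\pi_0$-mass such that every coupling of $\mu(\cdot\,|A_i)$ and $\PP(\cdot\,|\Omega_j)$ gives mass at most $1/4$ to $\{|G_n^f|>K\}$. Otherwise we could choose a coupling violating this in each cell, and their mixture with the weights $\pi_0(A_i\times\Omega_j)$ would not lie in $\Pi_K$. Let $2c$ be the least positive $\pi_0$-mass of a cell. By (\ref{kel}), there are sets $S_n$ and $O_n$ such that $\mu(S_n)\ge c$, $\PP(O_n)\ge c$, and $|G^f_n|\le K$ on $S_n\times O_n$. By (\ref{tail}), $\E\sup_{S_n}|G_n^f|\le C$, with $C$ independent of $n$.

Let $\varrho_n$ be the canonical distance of the Gaussian process $G_n^f$, and let $\mathcal B_n(q,r)$ be its closed balls. Apply (\ref{tal}) on $S_n$. We get sets $T_j$ such that the distances $\Delta_j(q)=\varrho_n(q,T_j)$ satisfy $\sum_j2^{j/2}\Delta_j(q)\le C$ on $S_n$. If $y\in T_j$ is nearest to $q$, then $\mathcal B_n(q,2\Delta_j(q))\supset\mathcal B_n(y,\varrho_n(q,y))$. For fixed $y$ and $\eta>0$, the set of $q$ for which the last ball has measure less than $\eta$ has itself measure at most $\eta$. Therefore
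$$\mu\big\{q:\ \mu(\mathcal B_n(q,2\Delta_j(q)))<2^{-2^{j+1}}\big\}\le2^{2^j}2^{-2^{j+1}}=2^{-2^j}.$$
Choose $j_0$ with $\sum_{j\ge j_0}2^{-2^j}\le c/2$, and remove these sets from $S_n$ for all $j\ge j_0$. On the remaining set $S'_n$, whose measure is at least $c/2$,
$$\int_0^1\sqrt{\log\frac1{\mu(\mathcal B_n(q,r))}}\;dr\le2^{(j_0+1)/2}+\sum_{j>j_0}2^{(j+1)/2}\cdot2\Delta_{j-1}(q)\le C .$$
Finally, $\varrho_n(q,q')$ is at most $\|f(q)-f(q')\|$ and converges to it. So $\mu(\mathcal B_n(q,r))$ converges to the measure appearing in $m_f(q)$. By Fatou's lemma, $m_f\le C$ at the admissible points of $\limsup S_n'$, a set of measure at least $c/2$.

\medskip
{\it Second step: from {\rm(b)} to {\rm(c)}, for one function}. Fix $f$ and $\eta>0$. By the theorems of Lusin and Egorov, there is a compact set $A$ of admissible controls, with $\mu(A)\ge1-\eta$, on which $q\mapsto f(q)$ is continuous for $\|\cdot\|$ and the integral defining $m_f$ converges uniformly at $r=0$. Transport $\mu$ to $f(A)$ by a Borel nearest-point projection, which at most doubles distances to points of $f(A)$. We obtain a probability measure on $f(A)$ whose small-ball integral converges uniformly at $0$. This is Fernique's sufficient condition for sample continuity \cite[Theorem 11.18]{LT}. So $W(f(\cdot))$ has a continuous version on $A$.

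\medskip
{\it Third step: one set for all functions}. Let $\eta\in(0,1/10)$. For $f\in C^\infty(\TT)$, put
$$\Psi(f)=\sup_{\pi\in\Pi}\ \sup_n\ \int\min(1,|G_n^f|)\,d\pi .$$
This functional is even, subadditive and lower semicontinuous. On each set $A$ given by the second step, $\E\sup_A|G_n^f|$ is bounded in $n$, by Theorem \ref{young} or \ref{rough}. It follows that $\Psi(tf)\to0$ as $t\to0$. By Baire's theorem, $\Psi\le2\eta$ on a neighbourhood of $0$.

Choose $\lambda_l=c\,l^{-N}$ so that all the finite sums $\sum\pm\lambda_le_l$ lie in this neighbourhood. For real numbers $a_l$, at least half of the choices of signs satisfy $|\sum\pm a_l|\ge\max|a_l|$. Averaging over the signs, we get
$$\pi\Big(\max_{l\le L}\lambda_l|G_n^{e_l}|\ge1\Big)\le4\eta\qquad\mbox{for all }\pi\in\Pi\mbox{ and all }n,L .$$

By the second step, there is a compact set $A_0$ with $\mu(A_0)\ge1-\eta$ on which every $W(e_l(\cdot))$ has a continuous version $G^l$. By Proposition \ref{word}, $G_n^{e_l}\to G^l$ in probability, uniformly on $A_0$. Hence the Borel set $\{(q,\omega):q\in A_0,\ \sup_l\lambda_l|G^l|>1\}$ has measure at most $4\eta$ under every $\pi\in\Pi$. By (\ref{kel}), it is disjoint from a rectangle $S\times O$ with $\mu(S^c)+\PP(O^c)\le5\eta$.

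Let $A\subset A_0\cap S$ be compact, with $\mu(A)\ge1-7\eta$. Since $\PP(O)\ge1/2$, (\ref{tail}) gives $w(e_l(A))\le C/\lambda_l$. For any smooth $f=\sum c_le_l$, the series $\sum c_lG^l$ therefore converges uniformly on $A$, almost surely. Its sum is a continuous version of $W(f(\cdot))$. So $A$ satisfies (G). \fin

\section{Examples}\label{ex}

\noindent{\it Controls with no regularity}. Let $H\ge1/2$. Let $\cU$ be a set of ordinary controls that is compact in $L^{1/H}$, and suppose that its covering numbers $\mathcal N(r)$ in that space satisfy $\int_0^1\sqrt{\log\mathcal N(r)}\,dr<\infty$. The Sobolev inequality gives $\|f(u)-f(v)\|\le C_f|u-v|_{L^{1/H}}$, so (G) follows from Dudley's theorem \cite{Du}. This hypothesis is unchanged by any measure-preserving rearrangement of time.

For instance, let $y:[0,T]\to[0,1]$ be an arbitrary Borel signal. We may take for $\cU$ the controls $v\circ y$, where $v$ ranges over the $U$-valued functions in a closed ball of $C^\alpha([0,1])$, $\alpha>1/2$. Indeed $\log\mathcal N(r)=O(r^{-1/\alpha})$. Optimal controls then exist for almost every path of $B$, although the controls may be nowhere continuous. By Theorem \ref{laws}, (\ref{eq}) also has a solution for $u=v\circ y$ when $v$ is any random $\alpha$-H\"older function, however it depends on $B$.

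\medskip
\noindent{\it Brownian motion}. Let $H=1/2$, and let $\cU$ be a closed subset of $\cV$ made of ordinary controls. Since $\|f(u)-f(v)\|\le C_f|u-v|_{L^2}$, Gaussian comparison \cite[Chapter 3]{LT} reduces (G) to the coordinate functions. The problem is thus well posed for all data exactly when $u\mapsto\int_0^Tu_s\,dB^1_s$ has a continuous version on $\cU$.

\medskip
\noindent{\it Chattering}. Let $H>1/2$ and $q_n\to q$ in $\cV$. Since the kernel $|t-s|^{2H-2}$ is integrable on $[0,T]^2$, we have $\|f(q_n)-f(q)\|\to0$ for each $f$. Pass to a subsequence with $\max_{l\le n}\|e_l(q_n)-e_l(q)\|\le2^{-n}$. Then $\sum_n\|f(q_n)-f(q)\|<\infty$ for every smooth $f$, so $\{q_n\}\cup\{q\}$ satisfies (G). Hence $x^{q_n}\to x^q$ almost surely along this subsequence, and $q\mapsto x^q$ is continuous in probability on $\cV$. For bounded continuous $\Phi$, the expected cost $\E\,\Phi(q,x^q)$ therefore attains its minimum on $\cV$. This minimum equals the infimum over step controls, which are dense in $\cV$. These facts are close to the averaging theorem of \cite{HL}.

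\medskip
\noindent{\it H\"older balls}. Let $U=[-1,1]$, and let $\cU$ be the closed unit ball of $C^\alpha([0,T])$, $0<\alpha<1$. If $\alpha>1-H$, Young's integral is a continuous version of $W(f(u))$, and (G) holds. For $H>1/2$ this is the situation of \cite{MN}.

Now let $\alpha\le1-H$, and take a nonzero smooth function $\psi$ supported in $(0,1)$. For a small $c>0$, all the controls
$$u(t)=c\,n^{-\alpha}\sum_{j=0}^{n-1}\pm\,\psi(nt/T-j)$$
are admissible and belong to $\cU$, and they tend uniformly to $0$ as $n\to\infty$. Maximizing over the signs gives $\E\max W(u)=c'n^{1-\alpha-H}\ge c'>0$. So (G) fails already on the closed countable set formed by these controls and $0$. By Theorem \ref{sets}, some continuous cost then has no minimizer on that set, with positive probability. For typical paths of fBm, the exponent in \cite{MN} cannot be lowered.

\end{document}
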